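# Which Regularizers Can TwIST Handle? Bregman Asymmetry and the Convergence of Two-Step Iterative Shrinkage/Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**—The two-step iterative shrinkage/thresholding (TwIST) algorithm minimizes a least-squares term plus a convex regularizer. Its parameters are borrowed from an optimal linear solver with convergence factor $\rho$. We ask which regularizers tolerate this choice, for injective observation operators of norm at most one in dimension at least two. The answer involves two measures, $\delta\le\eta$, of the asymmetry of the regularizer's Bregman distance. If $\eta<1-\rho$, optimally tuned TwIST converges globally, with factor at most $\rho+\eta$. If $\delta>12(1-\rho)$, there are an operator, data, a regularization parameter, and a starting point for which it approaches a cycle of period three. Both measures vanish exactly for quadratic regularizers, possibly restricted to an affine subspace, so only these are safe at every condition number. The measures coincide for separable and for 1-homogeneous regularizers, including $\ell^p$ norms, their $p$-th powers, and total variation. For real-valued regularizers in these classes and inverse condition number $\kappa$, the best worst-case factor among the tunings between IST and optimal TwIST is $1-\Theta(\min\{\sqrt\kappa,\kappa/\eta\})$.

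**Key Words:** Inverse problems, regularization, shrinkage/thresholding, heavy-ball method, Bregman distance, total variation.

## I. INTRODUCTION

### A. Problem Formulation

In image restoration and other linear inverse problems, an estimate is often obtained by minimizing

$$f(x)=\tfrac12\|y-Kx\|^2+\lambda\Phi(x),\qquad x\in\mathbb R^m. \tag{1}$$

Here $\lambda>0$, and the regularizer $\Phi$ is proper, lower semi-continuous, and convex. We assume throughout that

$$\kappa I\preceq K^TK\preceq I,\qquad 0<\kappa<1. \tag{2}$$

The upper bound can be arranged by rescaling. The lower bound ensures that $f$ has a unique minimizer $\hat x$. Define the denoising function and the shrinkage/thresholding step by

$$\Psi_\lambda(z)=\arg\min_x\{\tfrac12\|x-z\|^2+\lambda\Phi(x)\},\qquad \Gamma(x)=\Psi_\lambda\big(x+K^T(y-Kx)\big).$$

The TwIST algorithm of Bioucas-Dias and Figueiredo [1] is

$$x_1=\Gamma(x_0),\qquad x_{t+1}=(1-\alpha)x_{t-1}+(\alpha-\beta)x_t+\beta\,\Gamma(x_t). \tag{3}$$

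Its parameters are derived from one number $\xi$, which we take in $[\kappa,1]$:

$$\rho=\frac{1-\sqrt\xi}{1+\sqrt\xi},\qquad \alpha=1+\rho^2,\qquad \beta=\frac{2\alpha}{1+\xi}=(1+\rho)^2. \tag{4}$$

The value $\xi=\kappa$ gives the optimal tuning of [1], and $\xi=1$ gives the one-step algorithm IST.

Theorem 4 of [1] shows that, under the optimal tuning, every matrix in the error recursion has spectral radius $\rho$, whatever the regularizer. Convergence is proved there only for $\alpha\le1$, although it was observed for $\alpha>1$ with wavelet and total-variation (TV) regularizers.

In practice, $\Phi$ is chosen first and then used with many operators and data sets. This suggests the question studied here: *given a regularizer, up to what condition number can TwIST be trusted with it?*

### B. Previous Results

In suitable coordinates, (3) is Polyak's heavy-ball method [2] applied to a smooth strongly convex function, essentially the forward-backward envelope [3].

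The worst case over *all* such functions is well understood. Lessard, Recht, and Packard [4] built a function on which the optimal tuning cycles with period three. Badithela and Seiler [5] located the threshold for global convergence at condition number $9+4\sqrt5$, and the exact worst-case factor is determined in [6]. Goujaud, Taylor, and Dieuleveut [7] proved that no constant tuning is accelerated; refinements appear in [8], [9]. Local guarantees are studied in [10]. Methods of Nesterov type, in contrast, are accelerated for every convex regularizer [11], [12].

In these negative results, the function is constructed to defeat the algorithm. They do not say whether a *prescribed* regularizer admits a bad instance. Nor do they identify non-quadratic regularizers that remain safe beyond the threshold of [5].

### C. Contributions

We show that the relevant property of $\Phi$ is the asymmetry of its Bregman distance, compared with the damping $1-\rho$.

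When the asymmetry is below the damping, TwIST converges globally. The guarantee applies at arbitrarily large condition numbers and needs no bounds on the curvature of $\Phi$.

Conversely, for any given $\Phi$ whose asymmetry, in a Euclidean normalization, exceeds twelve times the damping, we find an instance on which TwIST cycles. The regularizer is not modified, and the first step is the one prescribed in (3). In particular, in dimension at least two, *every* non-quadratic convex regularizer yields a counterexample.

For all the regularizers considered in [1], the two conditions match up to a constant. This determines the order of the best worst-case convergence factor that (4) can deliver.

### D. Summary of the Paper

Section II defines the asymmetry and evaluates it for standard regularizers. Section III states the main theorem and its consequences, and Section IV concludes. The appendices contain the proof of the theorem.

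## II. REGULARIZERS AND THEIR ASYMMETRY

### A. Two Measures of Asymmetry

We use standard facts about proximal mappings [13]. We have $\Psi_\lambda(z)=u$ if and only if $z=u+\lambda s$ with $s\in\partial\Phi(u)$. The map $\Psi_\lambda$ is nonexpansive and jointly continuous in $(\lambda,z)$. It is the gradient of $\Omega_\lambda=(\lambda\Phi+\frac12\|\cdot\|^2)^*$, and

$$\Omega_\lambda(u+\lambda s)=\tfrac12\|u\|^2+\lambda\big(\langle s,u\rangle-\Phi(u)\big). \tag{5}$$

Take two points $(u,s)$ and $(u',s')$ of the graph of $\partial\Phi$, and write $\Delta u=u'-u$ and $\Delta s=s'-s$. The two Bregman distances between them are

$$D=\Phi(u')-\Phi(u)-\langle s,\Delta u\rangle,\qquad D'=\Phi(u)-\Phi(u')+\langle s',\Delta u\rangle .$$

Both are nonnegative, and $D+D'=\langle\Delta u,\Delta s\rangle$.

*Definition 1:* With suprema over all such pairs, and with $0/0=0$,

$$\eta(\Phi)=\sup\frac{|D-D'|}{\langle\Delta u,\Delta s\rangle},\qquad \delta(\Phi)=\sup\frac{|D-D'|}{\|\Delta u\|\,\|\Delta s\|}.$$

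Clearly $0\le\delta\le\eta\le1$. The number $(1-\eta)/(1+\eta)$ is the symmetry coefficient that Bauschke, Bolte, and Teboulle [14] introduced for Bregman gradient methods, extended here to non-smooth functions.

For a differentiable function $F$, denote the error of the trapezoidal rule by

$$T_F(z,z')=F(z')-F(z)-\tfrac12\langle\nabla F(z)+\nabla F(z'),z'-z\rangle .$$

This error is unchanged when a quadratic function is added to $F$. Substituting (5) gives the identity that links the asymmetry to the algorithm:

$$T_{\Omega_\lambda}(u+\lambda s,\;u'+\lambda s')=-\tfrac\lambda2\,(D-D'). \tag{6}$$

### B. Quadratic Regularizers

We call $\Phi$ *quadratic* if it is a convex polynomial of degree at most two on an affine subspace and $+\infty$ elsewhere. For smooth functions, the following fact is classical [15].

*Proposition 1:* The conditions $\delta(\Phi)=0$, $\eta(\Phi)=0$, and "$\Phi$ is quadratic" are equivalent.

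*Proof:* A quadratic $\Phi$ has $D=D'$, so $\eta=\delta=0$.

If $\delta=0$, then $T_{\Omega_1}\equiv0$ by (6). Put $A(z)=\Psi_1(z)-\Psi_1(0)$. Summing $T_{\Omega_1}$ around the triangle $0,z,z'$ gives $\langle A(z),z'\rangle=\langle A(z'),z\rangle$, so $A$ is linear. Hence $\Omega_1$ is a convex polynomial of degree at most two, and $\Phi=\Omega_1^*-\frac12\|\cdot\|^2$ is quadratic. ■

### C. 1-Homogeneous Regularizers

*Proposition 2:* If $\Phi$ is positively homogeneous of degree 1 and not quadratic, then $\delta=\eta=1$.

*Proof:* The function $\Phi$ is the support function of $C=\partial\Phi(0)$. The set $C$ is not an affine subspace, since otherwise $\Phi$ would be quadratic.

Take $s$ in the relative interior of $C$, and let $s'$ be a nearest point of the relative boundary. Within the affine hull of $C$, a hyperplane supporting $C$ at $s'$ also supports the ball with center $s$ and radius $\|s'-s\|$. Thus $u'=s'-s$ is normal to $C$ at $s'$, which means that $s'\in\partial\Phi(u')$.

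The pair $(0,s),(u',s')$ has $\Delta u=\Delta s=u'$, $D=\|u'\|^2$, and $D'=0$. ■

This covers weighted $\ell^p$ norms and both the isotropic and the non-isotropic TV regularizers.

### D. Separable Regularizers and $p$-th Powers

*Proposition 3:* If $\Phi(x)=\sum_i\varphi_i(x_i)$, then $\delta(\Phi)=\eta(\Phi)=\max_i\eta(\varphi_i)$. For $\Phi(x)=\sum_iw_i|x_i|^p$, with $p>1$ and nonnegative weights that are not all zero,

$$|p-2|/p\;\le\;\eta(\Phi)\;\le\;2|p-2|. \tag{7}$$

*Proof:* Both $D$ and $D'$ are sums over coordinates, so $\eta(\Phi)\le\max_i\eta(\varphi_i)$. Pairs that differ only in coordinate $i$ give $\delta(\Phi)\ge\eta(\varphi_i)$.

For $\varphi(x)=|x|^p$, the pair $u=0$, $u'=1$ has $D=1$ and $D'=p-1$. This gives the lower bound in (7).

For the upper bound, symmetry and homogeneity allow us to take $u'=1$ and $-1\le u<1$. With $h(x)=|x|^{p-2}$,

$$\frac{|D-D'|}{D+D'}=\frac{\left|\int_u^1(1+u-2x)\,h\,dx\right|}{(1-u)\int_u^1h\,dx}\le\frac{\int_u^1|h-1|\,dx}{\int_u^1h\,dx},$$

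because $1+u-2x$ has integral zero and modulus at most $1-u$. The last ratio equals $|p-2|$ at $u=0$. It is no larger for $u>0$, since $|h-1|/h$ is nonincreasing on $(0,1]$. For $u<0$, the numerator at most doubles and the denominator increases. ■

## III. CONVERGENCE OF TwIST

### A. Main Result

Without a regularizer, the slowest mode of (3) has factor $\rho_\kappa$, the larger root of

$$r^2-(\alpha-\beta\kappa)r+\rho^2=0. \tag{8}$$

The roots are real because $\alpha-\beta\kappa\ge\alpha-\beta\xi=2\rho$, and $\rho_\kappa=\rho$ when $\xi=\kappa$. The smaller root $r_-$ lies in $[\rho^2,\rho]$, and $(1-\rho_\kappa)(1-r_-)=\beta\kappa$. Therefore

$$\kappa/\sqrt\xi\;\le\;1-\rho_\kappa\;\le\;2\kappa/\sqrt\xi. \tag{9}$$

*Theorem 1:* Let $0<\kappa\le\xi<1$, and consider TwIST (3) with parameters (4).

**(i)** Suppose that $\eta(\Phi)<1-\rho$. For every $r>\max\{\rho+\eta,\rho_\kappa\}$ there is a constant $C$, depending only on $r,\kappa,\xi,\eta$, such that

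$$\|x_t-\hat x\|\le C\,r^t\,\|x_0-\hat x\|,\qquad t\ge0, \tag{10}$$

for all $K$ satisfying (2) and all $y$, $\lambda$, and $x_0$. In particular, the optimal tuning has convergence factor at most $\rho+\eta$.

**(ii)** Suppose that $m\ge2$ and $\delta(\Phi)>12(1-\rho)$. Then there are a unit vector $v$, a matrix $K$ with $K^TK=I-(1-\xi)vv^T$, and $y$, $\lambda$, $x_0$, such that $\langle v,x_t\rangle$ is periodic with period three and takes three distinct values. The iterates approach a cycle and do not converge.

Part (i) is proved in Appendix A and part (ii) in Appendix B. In (ii), the extreme eigenvalues of $K^TK$ are exactly $\xi$ and $1$, so the failing algorithm is optimally tuned to its problem.

Both parts reflect one mechanism. By (6), a TwIST step can gain energy in proportion to the asymmetry, while it loses energy in proportion to $1-\rho$.

### B. Which Regularizers Are Safe

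Since $\sqrt\xi<1-\rho<2\sqrt\xi$, Theorem 1 and Proposition 1 give the following answer to our question.

*Corollary 1:* Let $m\ge2$ and $\xi=\kappa$. If $\kappa\ge\eta^2$, TwIST converges on every instance satisfying (2). If $\kappa\le\delta^2/576$, it fails on some instance. Consequently, TwIST converges on every instance for every $\kappa\in(0,1)$ if and only if $\Phi$ is quadratic.

For separable and 1-homogeneous regularizers, the critical condition number is therefore of order $\eta^{-2}$. For $\|x\|_p^p$, it grows like $(p-2)^{-2}$ as $p\to2$, by (7). This holds although, for $p\neq2$, the curvature of $|x|^p$ takes every positive value.

For TV and for any norm, Theorem 1 (ii) gives cycles whenever $\xi<1/529$. This includes the value $\xi=10^{-3}$ proposed in [1] for severely ill-conditioned problems. When $\eta=1$, part (i) is void, and the general threshold of [5] is the relevant positive result.

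For an arbitrary $\Phi$, the two measures are related by

$$\eta(\Phi)=\sup_{L\text{ invertible}}\delta(\Phi\circ L).$$

Indeed, $\eta$ is invariant under linear changes of variables. If $\langle\Delta u,\Delta s\rangle>0$, choose a positive definite $M$ with $M\Delta u=\Delta s$; then $L=M^{-1/2}$ makes the two increments equal. Thus $\eta^{-2}$ is also the order of the critical condition number of any regularizer whose coordinates are left unspecified.

### C. The Best Tuning

An asymmetric regularizer can be accommodated by increasing $\xi$, at some cost in speed. Let $r(\xi)$ be the infimum of the numbers $r$ for which (10) holds with a single constant $C$ for all $K$ satisfying (2) and all $y,\lambda,x_0$.

*Corollary 2:* Let $m\ge2$, and let $\Phi$ be real-valued with $\delta=\eta$. With the convention $\kappa/0=\infty$,

$$\tfrac14\min\Big\{\sqrt\kappa,\frac\kappa\eta\Big\}\;\le\;1-\inf_{\kappa\le\xi\le1}r(\xi)\;\le\;48\min\Big\{\sqrt\kappa,\frac\kappa\eta\Big\}.$$

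*Proof:* Consider the lower bound first. If $\eta\ge1/2$, take $\xi=1$ and use the fact that $\Gamma$ is a contraction with constant $1-\kappa$. Otherwise take $\sqrt\xi=\max\{\sqrt\kappa,2\eta\}$. Then $1-\rho-\eta>\sqrt\xi/2\ge\kappa/(2\sqrt\xi)$. Theorem 1 (i) and (9) give $1-r(\xi)\ge\kappa/(2\sqrt\xi)$, as required.

For the upper bound, Theorem 1 (ii) gives $r(\xi)\ge1$ when $\sqrt\xi\le\eta/24$. We may therefore assume that $\sqrt\xi\ge\max\{\sqrt\kappa,\eta/24\}$.

Take $K=\sqrt\kappa I$ and $y=0$, and let $\lambda\to0$. Since $\Phi$ is real-valued, $\hat x\to0$ and $\Psi_\lambda$ tends to the identity. Thus (10) passes to the linear recursion with characteristic equation (8) and $x_1=(1-\kappa)x_0$. As $1-\kappa>\rho\ge r_-$, this solution decays with factor $\rho_\kappa$. Hence $r(\xi)\ge\rho_\kappa$, and (9) completes the proof. ■

In the worst case, then, the speed-up of TwIST over IST is of order $\min\{\kappa^{-1/2},\eta^{-1}\}$ for these regularizers.

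## IV. CONCLUDING REMARKS

The spectral radii computed in [1] are the same for all regularizers, but the global behavior of TwIST is not. Only quadratic regularizers tolerate the optimal tuning at every condition number. For separable and 1-homogeneous regularizers, Bregman asymmetry determines the admissible range up to a constant.

The results have three limits. First, the failures are worst-case instances; we do not claim that they are typical or that they occur for a prescribed blur. Second, for a general regularizer in fixed coordinates, the critical value of $\kappa$ is located only between $\delta^2/576$ and $\eta^2$. Third, singular operators, parameters outside (4), and the monotonic variant MTwIST are not covered.

## APPENDIX A: PROOF OF THEOREM 1 (i)

The proof uses exponentially weighted quadratic constraints, as in [4], [5]. The hyperbolic parametrization below also appears in [6]. The new ingredient is the factor $\eta$ in (13); for $\eta=1$, that inequality is the usual smooth interpolation inequality [16].

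### A.1. Change of Variables

Put $e_t=x_t-\hat x$ and $\hat z=\hat x+K^T(y-K\hat x)$, so that $\hat x=\Psi_\lambda(\hat z)$. By (3) and (4),

$$e_{t+1}+2\rho e_t+\rho^2e_{t-1}=\beta\big(\Gamma(x_t)-\hat x\big). \tag{11}$$

Define

$$V=\Big(\frac{I-K^TK}{1-\kappa}\Big)^{1/2},\qquad q_t=(1-\kappa)Ve_t,\qquad a=\frac{1-\kappa}{1-\xi}\ge1.$$

Then $0\preceq V\preceq I$ and $\Gamma(x_t)=\Psi_\lambda(\hat z+Vq_t)$. Let

$$R(q)=2V\big[\Psi_\lambda(\hat z+Vq)-\Psi_\lambda(\hat z)\big]-q.$$

Since $\beta(1-\xi)=4\rho$, equation (11) gives

$$q_{t+1}+2\rho q_t+\rho^2q_{t-1}=2\rho a\,\big(q_t+R(q_t)\big),\qquad t\ge1. \tag{12}$$

*Lemma 1:* The map $R$ is nonexpansive, $R(0)=0$, and $R=\nabla\phi$ for a function $\phi$ satisfying

$$4\,|T_\phi(q,q')|\le\eta\,\big(\|q'-q\|^2-\|R(q')-R(q)\|^2\big). \tag{13}$$

*Proof:* We can take $\phi$ to be $2\Omega_\lambda(\hat z+Vq)$ plus a quadratic function of $q$. Write $\hat z+Vq=u+\lambda s$ and $\hat z+Vq'=u'+\lambda s'$, with $(u,s)$ and $(u',s')$ in the graph of $\partial\Phi$. By (6),

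$$|T_\phi(q,q')|=\lambda|D-D'|\le\eta\lambda\langle\Delta u,\Delta s\rangle.$$

Moreover, $\Delta R=2V\Delta u-\Delta q$ and $V\Delta q=\Delta u+\lambda\Delta s$. Hence

$$\|\Delta q\|^2-\|\Delta R\|^2=4\big(\langle\Delta u,V\Delta q\rangle-\|V\Delta u\|^2\big)\ge4\lambda\langle\Delta u,\Delta s\rangle\ge0.\qquad■$$

By a *trajectory* we now mean any solution $(q_t)_{t\ge0}$ of (12), in any dimension, for any $R$ with the properties in Lemma 1. Put

$$X_t=\|q_t\|^2+\|q_{t+1}\|^2,\qquad r_1=\max\{\rho+\eta,\rho_\kappa\}<1.$$

### A.2. A Weighted Energy Estimate

*Lemma 2:* There is a continuous function $C(r)$ on $(r_1,\infty)$, depending only on $\kappa,\xi,\eta$, such that every trajectory with $\sum_tr^{-2t}X_t<\infty$ satisfies

$$\sum_{t\ge0}r^{-2t}X_t\le C(r)X_0 .$$

*Proof:* Write $r=\rho e^\nu$ with $\nu>0$, and set

$$\mu=4r\sinh\nu-\eta(1+r)^2=2(r^2-\rho^2)/\rho-\eta(1+r)^2 .$$

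We first check that

$$\mu>\eta\,|1-r^2|. \tag{14}$$

This is equivalent to $r^2-\rho^2>\eta\rho(1+r)\max\{1,r\}$. For $r\le1$, it follows from $r-\rho>\eta$ and $r+\rho\ge\rho(1+r)$. For $r>1$, the right side is at most $2\rho(1-\rho)r^2<(1-\rho^2)r^2\le r^2-\rho^2$.

Set $q_t=0$ for $t<0$, and define for all integers $t$

$$R_t=\frac{q_{t+1}+2\rho q_t+\rho^2q_{t-1}}{2\rho a}-q_t,\qquad N_t=\|q_t\|^2-\|R_t\|^2,$$

$$J_t=2\big(\langle R_{t+1},q_t\rangle-\langle R_t,q_{t+1}\rangle\big)+\eta\big(\|q_{t+1}-q_t\|^2-\|R_{t+1}-R_t\|^2\big)+\mu N_t .$$

We bound $J=\sum_{t\in\mathbb Z}r^{-2t}J_t$ from both sides.

*Lower bound.* For $t\ge1$, we have $R_t=R(q_t)$ and $N_t\ge0$. The numbers $b_t=T_\phi(0,q_t)$ satisfy $4|b_t|\le\eta N_t$. Expanding the definition of $T_\phi$ gives

$$4T_\phi(q_t,q_{t+1})=4(b_{t+1}-b_t)+2\big(\langle R_{t+1},q_t\rangle-\langle R_t,q_{t+1}\rangle\big).$$

By (13), $J_t\ge4(b_t-b_{t+1})+\mu N_t$. Summing and using (14),

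$$\sum_{t\ge1}r^{-2t}J_t\ge4r^{-2}b_1+\sum_{t\ge2}r^{-2t}\big[4(1-r^2)b_t+\mu N_t\big]\ge-r^{-2}\|q_1\|^2 .$$

Among the remaining terms, only $J_{-2},J_{-1},J_0$ can be nonzero, and each is bounded in modulus by a multiple of $X_0$. Thus $J\ge-C_1(r)X_0$, with $C_1$ continuous.

*Upper bound.* Let $Q(\zeta)=\sum_tq_t\zeta^{-t}$ for $\zeta=re^{i\omega}$. The transform of $(R_t)$ is $MQ$, where

$$M=\frac{1+\cosh(\nu+i\omega)}{a}-1 .$$

By Parseval's identity, $J=\frac1{2\pi}\int_0^{2\pi}S(\omega)\|Q(\zeta)\|^2d\omega$, with

$$S(\omega)=-\frac{4r\sinh\nu}{a}\sin^2\omega+\big(\eta|\zeta-1|^2+\mu\big)\big(1-|M|^2\big).$$

Direct calculation gives

$$a^2(1-|M|^2)=\sin^2\omega-\sinh^2\nu+2(a-1)(1+\cosh\nu\cos\omega)\le\sin^2\omega-\varepsilon,$$

where $\varepsilon=(1+\cosh\nu)(1+\cosh\nu-2a)$. Since $\alpha-\beta\kappa=2\rho(2a-1)$, the condition $r>\rho_\kappa$ gives $\cosh\nu>2a-1$, so $\varepsilon>0$.

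We also have $\mu\le\eta|\zeta-1|^2+\mu\le4r\sinh\nu$ and $a\ge1$. It follows that $S(\omega)\le-\mu\varepsilon/a^2$.

Combining the two bounds gives

$$\frac{\mu\varepsilon}{a^2}\sum_{t\ge0}r^{-2t}\|q_t\|^2\le C_1(r)X_0,$$

which proves the lemma. ■

### A.3. Conclusion of the Proof

We remove the summability assumption by an argument of Datko's type [17]. Let $L_n$ be the supremum of $X_n/X_0$ over nonzero trajectories. These numbers are finite and submultiplicative, so

$$r_0=\lim_nL_n^{1/(2n)}=\inf_nL_n^{1/(2n)}$$

exists. Suppose that $r_0>r_1$. Lemma 2 applies to every trajectory for every $r>r_0$. Letting $r\downarrow r_0$ yields $\sum_tr_0^{-2t}X_t\le C(r_0)X_0$.

Applying this inequality to shifted trajectories gives $r_0^{-2n}X_n\le C(r_0)r_0^{-2t}X_t$ for $t\le n$. Summing over $t$,

$$(n+1)\,r_0^{-2n}X_n\le C(r_0)^2X_0 .$$

Thus $L_n<r_0^{2n}$ for large $n$, a contradiction. Hence $r_0\le r_1$, and $\|q_t\|\le C'r^t\sqrt{X_0}$ for each $r>r_1$, uniformly over trajectories.

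For TwIST, $\|q_j\|\le\|e_j\|$ and $\|e_1\|\le\|e_0\|$, so $X_0\le2\|e_0\|^2$. The right side of (11) has norm at most $\beta\|q_t\|$. The left side has the double characteristic root $-\rho$, and $\rho<r$. Solving (11) therefore gives (10). ■

## APPENDIX B: PROOF OF THEOREM 1 (ii)

We reduce the existence of a cycle to one scalar equation on pairs of points of the graph of $\partial\Phi$. We then solve that equation by the intermediate value theorem.

### B.1. Pairs and Their Profiles

Define

$$\theta=\frac{\rho}{2+\rho},\qquad \sigma=\frac{3}{4(2+\rho)},\qquad E=\frac{(1-\rho^2)(\rho^2+2\rho+4)}{4\rho(2+\rho)^2}>0 .$$

Label the graph of $\partial\Phi$ by $w\in\mathbb R^m$, through Minty's parametrization $u(w)=\Psi_1(w)$ and $s(w)=w-u(w)$. The maps $u$ and $s$ are Lipschitz. Their level sets are convex, being translates of subdifferentials of $\Phi$ and of $\Phi^*$.

Call an ordered pair $(w,w')$ *regular* if $\Delta u\ne0$ and $\Delta s\ne0$. Regular pairs form an open subset of $\mathbb R^{2m}$. For such a pair, let $\lambda$ be the unique positive root of

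$$\sigma\|\Delta s\|^2\lambda^2+(2\sigma-1)\langle\Delta u,\Delta s\rangle\lambda-(1-\sigma)\|\Delta u\|^2=0. \tag{15}$$

Put $z=u+\lambda s$ and $\Delta z=\Delta u+\lambda\Delta s$. Then $\Delta z\ne0$ by monotonicity of $\partial\Phi$, and (15) says that

$$\langle\Delta u,\Delta z\rangle=\sigma\|\Delta z\|^2. \tag{16}$$

The *profile* of the pair is

$$g(\tau)=\frac{\langle\Delta z,\Psi_\lambda(z+\tau\Delta z)-u\rangle}{\|\Delta z\|^2}-\sigma\tau,\qquad0\le\tau\le1 .$$

It is Lipschitz and vanishes at $0$ and $1$. For each $\tau$, the value $g(\tau)$ depends continuously on the pair. We use two further properties.

**(a)** The reversed pair has profile $-g(1-\tau)$.

**(b)** Call $[a,b]\subset[0,1]$ a *chord* if $a<b$ and $g(a)=g(b)$. For a chord, consider the graph points whose values of $u+\lambda s$ are $z+a\Delta z$ and $z+b\Delta z$. They satisfy (16). As $0<\sigma<1$, they form a regular pair with the same $\lambda$. Its profile is

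$$\frac{g(a+\tau(b-a))-g(a)}{b-a}.$$

### B.2. Preliminary Results

*Lemma 3:* If some regular pair has $g(\theta)=E$, then the conclusion of Theorem 1 (ii) holds.

*Proof:* Set $(c_0,c_1,c_2)=(0,\theta,1)$ and $(d_0,d_1,d_2)=(0,\sigma\theta+E,\sigma)$, with indices taken modulo 3. The constants were chosen so that

$$c_{j+1}+2\rho c_j+\rho^2c_{j-1}=\beta\theta+4\rho d_j. \tag{17}$$

Indeed, for $j=0,2,1$, these identities reduce respectively to

$$\theta(2+\rho)=\rho,\qquad4\rho\sigma=3\theta=2\rho-(1+2\rho)\theta,\qquad4\rho E=1-(1+\rho^2)\theta-3\theta^2 .$$

Let $\ell=\|\Delta z\|$, $v=\Delta z/\ell$, and

$$\pi_j=\langle v,u\rangle+\frac{\ell\,(c_j-\theta)}{1-\xi}.$$

Use the value of $\lambda$ attached to the pair, and choose

$$K=\big(I-(1-\xi)vv^T\big)^{1/2},\qquad y=K^{-1}\big(z-(1-\xi)\pi_0v\big),\qquad x_0=\pi_0v .$$

Whenever $\langle v,x\rangle=\pi_j$, we have $x+K^T(y-Kx)=z+c_j\Delta z$, and therefore

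$$\langle v,\Gamma(x)\rangle=\langle v,u\rangle+\ell d_j .$$

Taking $j=0$ shows that $\langle v,x_1\rangle=\pi_1$. By (17) and $4\rho=\beta(1-\xi)$,

$$\pi_{j+1}+2\rho\pi_j+\rho^2\pi_{j-1}=\beta\big(\langle v,u\rangle+\ell d_j\big).$$

Induction in (3) now gives $\langle v,x_t\rangle=\pi_t$ for all $t$, and $\pi_0<\pi_1<\pi_2$.

The sequence $\Gamma(x_t)$ also has period three. Thus $x_t$ solves a stable linear recursion with periodic input and approaches its periodic solution. ■

*Lemma 4:* If $\delta(\Phi)>12(1-\rho)$, then some regular pair has $g(\theta)>E$.

*Proof:* Choose a pair with $|D-D'|>12(1-\rho)\|\Delta u\|\|\Delta s\|$. It is necessarily regular. By (16), $\|\Delta u\|\ge\sigma\|\Delta z\|$ and $\lambda\|\Delta s\|\ge(1-\sigma)\|\Delta z\|$. Hence (6) gives

$$\Big|\int_0^1g\Big|=\frac{|T_{\Omega_\lambda}(z,z+\Delta z)|}{\|\Delta z\|^2}>6(1-\rho)\sigma(1-\sigma). \tag{18}$$

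Suppose that every regular pair has a profile whose value at $\theta$ is at most $E$. By (a) and (b), every chord $[a,b]$ of $g$ then satisfies

$$g(a+\theta(b-a))\le g(a)+E(b-a),\qquad g(b-\theta(b-a))\ge g(a)-E(b-a). \tag{19}$$

Let $A$ be the supremum, over chords, of $(b-a)^{-2}\int_a^b(g-g(a))_+$. It is finite because $g$ is Lipschitz.

Fix a chord and consider the subset of $(a,b)$ on which $g>g(a)+E(b-a)$. The closures of its components are chords. By (19), this subset omits the point $a+\theta(b-a)$, so the squared lengths of its components sum to at most $(\theta^2+(1-\theta)^2)(b-a)^2$. Therefore

$$A\le E+\big(\theta^2+(1-\theta)^2\big)A,\qquad\text{that is,}\qquad A\le\frac{E}{2\theta(1-\theta)} .$$

The second inequality in (19) gives the same bound for negative parts. Since $[0,1]$ is a chord,

$$\Big|\int_0^1g\Big|\le\frac{E}{2\theta(1-\theta)}. \tag{20}$$

Finally, $\delta\le1$ forces $\rho>11/12$. Consequently,

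$$\frac{E}{\theta(1-\theta)\sigma(1-\sigma)}=\frac{2(1-\rho^2)(\rho^2+2\rho+4)(2+\rho)^2}{3\rho^2(5+4\rho)}\le\frac{252\,(1-\rho)}{26\,(11/12)^2}<12(1-\rho).$$

This makes (18) and (20) incompatible. ■

*Lemma 5:* Let $m\ge2$. Every connected component $\mathcal C$ of the set of regular pairs contains pairs with $|g(\theta)|$ arbitrarily small.

*Proof:* Call $w$ *mixed* if $u$ is differentiable at $w$ and its Jacobian there is neither $0$ nor $I$.

*Step 1: On a connected open set without mixed points, either $u$ or $s$ is constant.*

This is an elementary case of the two-gradient rigidity of Ball and James [18]. By Rademacher's theorem, the Jacobian of $u$ equals $\chi I$ almost everywhere on the set, with $\chi\in\{0,1\}$. For each $i$, choose $j\ne i$. In the sense of distributions,

$$\partial_i\chi=\partial_i\partial_ju_j=\partial_j\partial_iu_j=0.$$

Thus $\chi$ is constant, which proves the claim.

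*Step 2: Some pair in $\mathcal C$ has a mixed member.*

Suppose not, and take $(w,w')\in\mathcal C$. Since $\mathcal C$ is open, a ball around $w$ has no mixed points. By Step 1, one of $u,s$ is constant on this ball. Say it is $u$; the other case is identical with the roles exchanged.

The closed level set $L=\{u=u(w)\}$ has nonempty interior. The convex set $\{s=s(w)\}$ meets the ball only at $w$, so it equals $\{w\}$. Hence $(w,w'')$ is regular exactly when $w''\notin L$.

Let $O$ be the component of $\mathbb R^m\setminus L$ containing $w'$. Then $\{w\}\times O\subset\mathcal C$, so $O$ has no mixed points. Its boundary is nonempty and lies in $L$. By Step 1 there are two cases.

- If $u$ is constant on $O$, continuity gives $u=u(w)$ there. This contradicts $O\cap L=\emptyset$.
- If $s$ is constant on $O$, then both $u$ and $s$ are constant on $\partial O$, so $\partial O$ is a single point. Since $m\ge2$, the set $O$ is the whole complement of that point. This is impossible because $L$ has interior.

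*Step 3: Shrinking the pair to its mixed member.*

Let $w$ be the mixed member, with Jacobian $B$, and let $w+h$ be the other member. The kernels of $B$ and $I-B$ are proper subspaces. After a small perturbation of $h$, which keeps the pair in $\mathcal C$, we may assume that $Bh\ne0$ and $(I-B)h\ne0$.

All pairs $(w,w+\epsilon h)$ with $0<\epsilon\le1$ are regular. Otherwise, convexity of the level sets would make $u$ or $s$ constant on a segment from $w$ in direction $h$, giving $Bh=0$ or $(I-B)h=0$.

As $\epsilon\to0$,

$$\Delta u=\epsilon Bh+o(\epsilon),\qquad \Delta s=\epsilon(I-B)h+o(\epsilon).$$

By (15), $\lambda$ tends to a positive limit. Monotonicity gives $\langle Bk,(I-B)k\rangle\ge0$ for all $k$. Hence $B_\lambda=B+\lambda(I-B)$ has a bounded inverse as $\epsilon\to0$. Also $\Delta z=\epsilon B_\lambda h+o(\epsilon)$, so $\|\Delta z\|$ has exact order $\epsilon$.

Fix $\tau\in[0,1]$, and let $w+k$ label the graph point with $u(w+k)+\lambda s(w+k)=z+\tau\Delta z$. Nonexpansiveness gives $k=O(\epsilon)$. Differentiability at $w$ then gives

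$$B_\lambda k=\tau\epsilon B_\lambda h+o(\epsilon),\qquad\text{so}\qquad k=\tau\epsilon h+o(\epsilon).$$

It follows that $\Psi_\lambda(z+\tau\Delta z)-u(w)=\tau\Delta u+o(\epsilon)$. By (16), $g(\tau)\to0$. By (a), the same holds for the reversed pairs. One of these two continuous families lies in $\mathcal C$, which proves the lemma. ■

### B.3. Conclusion of the Proof

Lemma 4 provides a regular pair with $g(\theta)>E$. By Lemma 5, its connected component also contains a pair with $g(\theta)<E$. Continuity yields a regular pair with $g(\theta)=E$, and Lemma 3 gives the required cycle. ■
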